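# A short proof of the local extremum principle for optimal control with equality and inequality constraints

Claude

*Autonomous unpublished manuscript*

The local extremum principle of Łędzewicz-Kowalewska (1985) is proved by one iteration, one separation and one passage to the limit. Two corrections of the printed statement are made and shown to be necessary: the inequality constraints are assumed differentiable in $L_\infty$ at the optimal process, and their multipliers are concentrated on the almost active sets. In the corrected theorem the original hypotheses of nonvanishing gradients and of a closed image turn out to be superfluous.

## Introduction

A local extremum principle for problems with mixed equality and inequality constraints and a convex control set is given in [9]. Its proof computes a cone and a dual cone for the cost and for each constraint. It relies on the Lusternik and Minkowski–Farkas theorems, a decomposition of functionals, and a version of the Dubovitskii–Milyutin theorem established elsewhere.

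The shortest route to conditions of this kind that we know in the literature has two stages. The first is an abstract multiplier rule ([8], Theorem 5.3, extended in [1]). It is obtained by proving the Lusternik theorem, deducing that a strict linearized system has no solution, and separating. In the second stage the multipliers are split by the Yosida–Hewitt theorem [12] and their singular parts are built into a costate of bounded variation ([3], see also [2]). This still does not give the adjoint equation of [9], which has no singular terms. Another approach, by approximate separation of cones, is presented in [4].

In the present paper slack variables collect the cost and all the constraints into one operator on one convex set. A single lemma, proved in full, gives the multipliers together with their signs and supports. If the multipliers are countably additive, the adjoint equation follows from Fubini's theorem. If they are not, their limits over a shrinking sequence of sets already satisfy the principle. Thus no tangent or dual cones, no decomposition theorem and no costate of bounded variation are needed. Beyond elementary calculus and integration, we use only the Hahn–Banach, open mapping and Radon–Nikodym theorems and the duals of $L_1$ and $L_\infty$.

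Lemma 1 is of a known type. The iteration goes back to Lusternik and Graves [7], and the version with convex constraints to Robinson [11]. Multiplier rules are derived from such an iteration and separation in [10]. Testing on shrinking sets is a familiar way of excluding singular multipliers for regular constraints (cf. [5]), and degenerate singular multipliers are studied in [2]. Our contribution is to let this test replace the second stage above. We also remove the closed image hypothesis (Theorem 2) and give examples showing that the two corrections named in the abstract cannot be omitted (Remark 3).

## 1. Basic definitions and a lemma

All function spaces are taken over $[0,1]$. Relations between measurable functions hold almost everywhere, inequalities between vectors are componentwise, and $^*$ applied to a matrix denotes transposition.

DEFINITION 1. $\bar W^n_{11}$ is the Banach space of absolutely continuous functions $x:[0,1]\to R^n$ with $x(0)=0$, normed by $\|x\|=\int_0^1|\dot x|\,dt$.

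DEFINITION 2. $ba$ is the space of bounded, finitely additive functions of Lebesgue measurable sets which vanish on null sets. The pairing $\int y\,d\nu$ identifies it with the dual of $L_\infty$ ([6], IV.8.16). An element $\nu$ is *concentrated on* $E$ if it vanishes on all measurable sets disjoint from $E$. It is *singular* if it is concentrated on sets of arbitrarily small Lebesgue measure.

If $d\nu=v\,dt+d\nu^s$ with $v\in L_1$ and $\nu^s$ singular, then $v$ is unique and is denoted, as in [9], by $\tilde f_\nu$. We shall meet only two cases. If $\nu$ is countably additive, then $d\nu=\tilde f_\nu\,dt$ by the Radon–Nikodym theorem. If $\nu$ is singular, then $\tilde f_\nu=0$. For $\nu\in ba^k$ these notions are applied to each component.

DEFINITION 3. A bounded linear operator $D$ is the *strict derivative* at $0$ of a map $F$ between Banach spaces if the Lipschitz constant of $F-D$ on the ball $\|\xi\|\le\rho$ tends to $0$ with $\rho$.

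LEMMA 1. *Let $Z,Y$ be Banach spaces, and let $S\subset Z$ be closed and convex, with $0\in S$ and nonempty interior. Let $F:Z\to Y$, $F(0)=0$, have a strict derivative $D$ at $0$ whose image is either all of $Y$ or not dense in $Y$. Then at least one of the following holds:*

(a) *there is a nonzero $\Lambda\in Y^*$ with $\Lambda(D\xi)\ge0$ for all $\xi\in S$;*

(b) *there is $c>0$ such that every sufficiently small $y\in Y$ equals $F(\xi)$ for some $\xi\in S$ with $\|\xi\|\le\|y\|/c$.*

Proof. If the image of $D$ is not dense, a nonzero functional vanishing on it gives (a). So let $D$ be onto, and put $Q=\{\xi\in S:\|\xi\|\le1\}$. This convex set has interior points, hence so does $DQ$, by the open mapping theorem. If $0$ is not one of them, some nonzero $\Lambda\in Y^*$ is nonnegative on $DQ$. This gives (a), since every point of $S$ is a positive multiple of a point of $Q$.

Otherwise $DQ$ contains a ball $\|y\|\le2c$ with $c>0$. Let $y$ be so small that $\rho=\|y\|/c\le1$ and $F-D$ is $c$-Lipschitz on $\rho Q$. Starting from $\xi_0=0$, we construct points with
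$$\xi_j\in(1-2^{-j})\rho\,Q,\qquad \|y-F(\xi_j)\|\le2^{-j}c\rho .$$
Given $\xi_j$, choose $\eta_j\in2^{-j-1}\rho\,Q$ with $D\eta_j=y-F(\xi_j)$, and set $\xi_{j+1}=\xi_j+\eta_j$. The inclusion persists by convexity. The estimate persists because
$$\|y-F(\xi_{j+1})\|=\|(F-D)(\xi_j)-(F-D)(\xi_{j+1})\|\le c\|\eta_j\|\le 2^{-j-1}c\rho .$$
Since $\sum\|\eta_j\|\le\rho$, the $\xi_j$ converge to some $\xi\in\rho Q\subset S$, and $F(\xi)=y$. ∎

## 2. Statement of the problem and assumptions

On the space $X=\bar W^n_{11}\times L^r_\infty$ we study the problem
$$I(x,u)=\int_0^1f^0(x,u,t)\,dt\to\min, \tag{1}$$
$$\dot x=f(x,u,t),\qquad x(1)=x_1,\qquad g(x,u,t)=0, \tag{2}$$
$$h(x,u,t)\le0,\qquad u\in U=\{u\in L^r_\infty:u(t)\in M\}. \tag{3}$$
Here $g$ has values in $R^k$ and $h=(h_1,\dots,h_l)$. Fix an admissible process $(x^0,u^0)$ of finite cost. Functions written without arguments are evaluated at $(x^0(t),u^0(t),t)$. Our assumptions are the following.

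(A1) The functions $f^0,f,g,h$ are measurable in $t$ and continuously differentiable in $(x,u)$. Their derivatives are bounded on bounded sets of $(x,u,t)$.

(A2) The operator $(x,u)\mapsto g(x(\cdot),u(\cdot),\cdot)$ from $X$ to $L^k_\infty$ is continuously Fréchet differentiable.

(A3) $M\subset R^r$ is closed and convex, with nonempty interior.

(A4) $\|h(x^0+\bar x,u^0+\bar u,\cdot)-h-h_x\bar x-h_u\bar u\|_\infty=o(\|(\bar x,\bar u)\|)$ as $(\bar x,\bar u)\to0$ in $X$.

REMARK 1. (A1)–(A3) are the standing assumptions of [9], with boundedness understood in the usual way. (A4) is not listed there, although the essential maximum of $h_i$ is differentiated in the proof. It holds if $h_x,h_u$ are continuous in $(x,u,t)$, or if $h$ satisfies the analogue of (A2).

The active and the almost active sets are
$$R_i=\{t:h_i=0\},\qquad R_i^\delta=\{t:h_i\ge-\delta\},\quad\delta>0 .$$
Linearizing (2) gives the operator $A:X\to\bar W^n_{11}\times L^k_\infty\times R^n$,
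$$A(\bar x,\bar u)=\Big(\bar x(t)-\int_0^t(f_x\bar x+f_u\bar u)\,d\tau,\ \ g_x\bar x+g_u\bar u,\ \ \bar x(1)\Big).$$

We now add slack variables $\alpha$ and $z$. Put
$$Z=X\times R\times L^l_\infty,\qquad Y=R\times L^l_\infty\times L^n_1\times L^k_\infty\times R^n,$$
$$S=\{(\bar x,\bar u,\alpha,z)\in Z:\ u^0+\bar u\in U,\ \alpha\ge0,\ z\ge h\}.$$
By (A3) and $h\le0$, the set $S$ is closed and convex, contains $0$ and has interior points. For $\xi=(\bar x,\bar u,\alpha,z)$ and $(x,u)=(x^0+\bar x,u^0+\bar u)$ define
$$F(\xi)=\big(I(x,u)-I(x^0,u^0)+\alpha,\ \ h_x\bar x+h_u\bar u+z,\ \ f(x,u,\cdot)-\dot x,\ \ g(x,u,\cdot),\ \ \bar x(1)\big).$$
Then $F(0)=0$, and $F:Z\to Y$ has at $0$ the strict derivative
$$D\xi=\Big(\int_0^1(f^0_x\bar x+f^0_u\bar u)\,dt+\alpha,\ \ h_x\bar x+h_u\bar u+z,\ \ f_x\bar x+f_u\bar u-\dot{\bar x},\ \ g_x\bar x+g_u\bar u,\ \ \bar x(1)\Big).$$
Indeed, the second and fifth components are linear, and the fourth is covered by (A2) and the mean value inequality. For the other two, let $m_\rho(t)$ be the oscillation of $(f^0_x,f^0_u,f_x,f_u)(\cdot,\cdot,t)$ on the ball of radius $\rho$ about $(x^0(t),u^0(t))$. On $\|\xi\|\le\rho$ these components of $F-D$ have Lipschitz constant $O(\int_0^1m_\rho\,dt)$. This tends to $0$ by (A1) and dominated convergence.

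Finally, identify $\bar W^n_{11}$ with $L^n_1$ by the isometry $p\mapsto-\dot p$. Since $\alpha$ and $z$ are free in $Z$,
$$\operatorname{Im}D=R\times L^l_\infty\times\operatorname{Im}A. \tag{4}$$

## 3. The local extremum principle

THEOREM 1 (*The local extremum principle*). *Assume* (A1)–(A4). *Let $(x^0,u^0)$ be a local minimizer in $X$ of problem* (1)–(3), *and let the image of $A$ be closed. Then there exist $\lambda_0\ge0$, an absolutely continuous $\varphi:[0,1]\to R^n$, $\omega\in ba^k$, and nonnegative $\gamma_1,\dots,\gamma_l\in ba$, with $\gamma_i$ concentrated on $R_i^\delta$ for every $\delta>0$, such that*

1° $\ \lambda_0+\|\varphi\|_\infty+\|\omega\|+\sum_{i=1}^l\|\gamma_i\|>0$;

2° $\ \dot\varphi=-\lambda_0f^0_x-f_x^*\varphi+g_x^*\tilde f_\omega-\sum_{i=1}^lh_{ix}^*\tilde f_{\gamma_i}$;

3° *$u^0$ minimizes over $U$ the linear functional*
$$L(u)=\int_0^1(\lambda_0f^0_u+f_u^*\varphi,\,u)\,dt-\int_0^1g_uu\,d\omega+\sum_{i=1}^l\int_0^1h_{iu}u\,d\gamma_i .$$

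*Moreover, the multipliers can be chosen so that one of the following holds:*

(i) *$\omega$ and the $\gamma_i$ have integrable densities, and $\gamma_i$ is concentrated on $R_i$ itself;*

(ii) *$\omega$ and the $\gamma_i$ are singular, $\lambda_0=0$ and $\varphi=0$.*

Proof. By (4) the image of $D$ is closed, so Lemma 1 applies. Suppose that (b) holds, and write $\mathbf 1=(1,\dots,1)$. For small $\varepsilon>0$ there is then $\xi\in S$ with $\|\xi\|=O(\varepsilon)$ and
$$F(\xi)=(-\varepsilon,-\varepsilon\mathbf 1,0,0,0).$$
The corresponding pair $(x,u)$ satisfies (2), $u\in U$ and $I(x,u)\le I(x^0,u^0)-\varepsilon$. By (A4) and $h\le z$, uniformly in $t$,
$$h(x,u,t)\le z+h_x\bar x+h_u\bar u+o(\varepsilon)=-\varepsilon\mathbf 1+o(\varepsilon)\le0 .$$
This contradicts optimality, so (a) holds.

Write $\Lambda=(\lambda_0,\gamma,\varphi,-\omega,a)\ne0$, where $\gamma=(\gamma_1,\dots,\gamma_l)\in ba^l$, $\varphi\in L^n_\infty$, $\omega\in ba^k$ and $a\in R^n$. In the inequality $\Lambda(D\xi)\ge0$ we vary one component of $\xi\in S$ at a time, keeping the others zero.

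- The choice $\alpha=1$ gives $\lambda_0\ge0$.
- Arbitrary $z\ge0$ give $\gamma_i\ge0$. Taking $z_i=-\delta$ outside $R_i^\delta$, with all other values of $z$ zero, then shows that $\gamma_i$ is concentrated on $R_i^\delta$.
- The choice $\bar u=u-u^0$ gives
$$L(u-u^0)\ge0\quad\text{for all }u\in U. \tag{5}$$
- The choices $\pm\bar x$ give, for all $\bar x\in\bar W^n_{11}$,
$$\int_0^1\big[(\lambda_0f^0_x+f_x^*\varphi,\bar x)-(\varphi,\dot{\bar x})\big]dt-\int_0^1g_x\bar x\,d\omega+\int_0^1h_x\bar x\,d\gamma+(a,\bar x(1))=0. \tag{6}$$

*Case 1: $\omega$ and $\gamma$ are countably additive.* They then have densities $\tilde f_\omega$ and $\tilde f_\gamma$, and $\gamma_i$ is concentrated on $\bigcap_jR_i^{1/j}=R_i$. Put
$$q=\lambda_0f^0_x+f_x^*\varphi-g_x^*\tilde f_\omega+h_x^*\tilde f_\gamma\in L^n_1 .$$
By Fubini's theorem, (6) becomes
$$\int_0^1\Big(a+\int_t^1q\,d\tau-\varphi(t),\ \dot{\bar x}(t)\Big)dt=0 .$$
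As $\dot{\bar x}\in L^n_1$ is arbitrary, $\varphi(t)=a+\int_t^1q\,d\tau$, which is 2°. Condition 1° follows from $\Lambda\neq0$ and $a=\varphi(1)$, and 3° is (5). The theorem holds with (i).

*Case 2: $(\omega,\gamma)$ is not countably additive.* Then there are measurable sets $E_1\supset E_2\supset\dots$ with empty intersection such that $(\omega(E_j),\gamma(E_j))\not\to0$. For $\nu\in ba$ define $\nu'\in ba$ by
$$\int_0^1y\,d\nu'=\lim_{j\to\infty}\int_{E_j}y\,d\nu,\qquad y\in L_\infty .$$
The limit exists because $\sum_j\big|\int_{E_j\setminus E_{j+1}}y\,d\nu\big|\le\|\nu\|\,\|y\|_\infty$. The function $\nu'$ is concentrated on every $E_j$, hence singular.

We claim that $\lambda_0'=0$, $\varphi'=0$, $\omega'$, $\gamma'$ are the required multipliers. Since $0\le\gamma_i'\le\gamma_i$, the sign and concentration conditions hold. By the choice of the $E_j$ we have $(\omega',\gamma')\ne0$, which is 1°. Both sides of 2° are zero.

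It remains to check 3°. For $u\in U$, the control equal to $u$ on $E_j$ and to $u^0$ elsewhere belongs to $U$. Insert it into (5) and let $j\to\infty$. The Lebesgue integral tends to zero, and we are left with
$$-\int_0^1g_u(u-u^0)\,d\omega'+\int_0^1h_u(u-u^0)\,d\gamma'\ge0 .$$
This is 3°, and the theorem holds with (ii). ∎

REMARK 2. We compare this with the statement printed in [9].

- Its hypothesis $(h_{ix},h_{iu})\ne0$ on $R_i$ has not been used, and the conclusion $\gamma_i\ge0$ has been added.
- Its function $\psi$ is $-\varphi$. The $u^0$ in the last integral of its condition 3° is a misprint for $u$, as equation (34) of [9] shows.
- Its condition 1° has the further term $|a|$, so ours is at least as strong. The vector $a$ is defined only in the proof, as the multiplier of $x(1)=x_1$; if it were left free, the statement would be trivial. By (6), this multiplier vanishes when all the others do.

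The remaining differences are (A4) and the use of $R_i^\delta$ for $R_i$, which matters only in case (ii).

REMARK 3. Neither correction can be omitted. Let $t_1,t_2,\dots$ enumerate the rationals of $[0,1]$, and put $\sigma(t)=\inf_j2^j|t-t_j|$. The set $\{\sigma<\delta\}$ has measure at most $2\delta$, so $\sigma$ vanishes only on a null set. There we redefine it to be $1$. A continuous function $x$ with $x\le\sigma$ a.e. satisfies $x(t_j)\le0$ for all $j$, hence $x\le0$.

Take $n=k=l=1$, $M=R^3$ and the problem
$$-\int_0^1x\,dt\to\min,\qquad\dot x=u_1,\qquad x(0)=x(1)=0,\qquad u_3=0,$$
with one of the two inequality constraints
$$x-\sigma(t)\le0, \tag{7}$$
$$x-\sigma(t)\sin\big(u_2/\sigma(t)\big)\le0. \tag{8}$$
Each of them forces $x\le0$, so the zero process is optimal. All hypotheses of [9] hold: (A1)–(A3) are satisfied, $A$ is onto and $h_x=1$. Condition 3° means $L=0$. Varying $u_1$ and $u_3$ gives $\varphi=0$ and $\omega=0$, and then 2° gives $\lambda_0=\tilde f_\gamma$. Consequently, if $\gamma=0$, all the multipliers vanish.

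For (7), assumption (A4) holds and $R_1$ is empty. Concentration on $R_1$ would force $\gamma=0$, so it cannot be required.

For (8), we have $R_1=[0,1]$ and $h_{u_2}=-1$. Varying $u_2$ forces $\gamma=0$, so the theorem is false without (A4).

Example (7) also shows that case (ii) is unavoidable. There every $\gamma$ concentrated on all the $R_1^\delta$ is singular, whence $\lambda_0=0$. Since equation 2° ignores singular parts, in case (ii) it is more informative to keep relations (5) and (6), which were proved in both cases.

We end by removing the closed image hypothesis. What follows is not needed for Theorem 1.

LEMMA 2. *Under* (A1), *if the image of $A$ is dense, then $A$ is onto.*

Proof. We first show that, for some $c>0$ and almost all $t$,
$$|g_u^*v|\ge c|v|\quad\text{for all }v\in R^k. \tag{9}$$
It suffices to test (9) on a countable dense set of unit vectors. So if it fails for every $c$, there are unit vectors $v_j$ and sets $B_j$ of positive measure with $|g_u^*v_j|<1/j$ on $B_j$. We may take the $B_j$ disjoint: shrink them so that each has at most a third of the measure of its predecessor, and remove from each all the later ones.

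For $y\in L^k_\infty$, let $Ty$ be the sequence of mean values of $(v_j,y)$ over $B_j$. The operator $T$ maps $L^k_\infty$ continuously onto $\ell_\infty$, so the sequences $T(g_x\bar x)+T(g_u\bar u)$ are dense in $\ell_\infty$. But the first term ranges over a continuous image of the separable space $\bar W^n_{11}$, and the second lies in the separable space $c_0$. As $\ell_\infty$ is not separable, this contradiction proves (9).

By (9), $G=g_u^*(g_ug_u^*)^{-1}$ is essentially bounded. Given $(p,y)\in\bar W^n_{11}\times L^k_\infty$, the substitution $\bar u=G(y-g_x\bar x)$ makes the second component of $A(\bar x,\bar u)$ equal to $y$. Equating the first component to $p$ gives a linear differential equation for $\bar x$ with bounded coefficients and $\bar x(0)=0$. Its solution depends linearly and continuously on $(p,y)$.

Thus $\operatorname{Im}A$ contains the graph of the bounded operator $(p,y)\mapsto\bar x(1)$, which is a closed subspace of finite codimension. Hence $\operatorname{Im}A$ is closed and, being dense, is the whole space. ∎

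THEOREM 2. *Under* (A1)–(A4), *the conclusions of Theorem 1 hold at every local minimizer of problem* (1)–(3), *whether or not the image of $A$ is closed.*

Proof. Closedness served only to make Lemma 1 applicable. By Lemma 2 and (4), the image of $D$ is always either all of $Y$ or not dense. ∎
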